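\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{cite}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Q}{{\mathbb{Q}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\NNR}{\textup{\textsc{NNReach}}_{\R}}
\newcommand{\VIP}{\textup{VIP}_{\R}}
\newcommand{\NE}{\textup{NE}_{\R}}

\begin{document}

\title{Undecidability of Reachability Problems in Neural Networks with Real Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidability of Reachability with Real Weights}
\institute{}
\maketitle

\textbf{Abstract:} We study the exact verification of neural networks with real weights in the Blum-Shub-Smale model, a question raised by Wurm, and prove a dichotomy for all piecewise analytic activation functions. If the activation is semialgebraic, then reachability is in $\mathrm{NP}_\R$. In every other case it is undecidable. It remains undecidable for machines that evaluate exactly the activation itself and any countable collection of piecewise analytic functions and Borel predicates of bounded arity. For sigmoid, tanh, softplus, SiLU and GELU, operations of arity $k$ already fail on one hidden layer with $k+5$ non-linear nodes. The reason is a transcendental counterpart of Hilbert's 13th problem: for every transcendental analytic $f$, the solution $x$ of $\sum_{i=1}^n c_if(a_ix+b_i)=t$ is not a superposition of algebraic functions and smooth functions of $n-5$ variables. As a further consequence, the real exponential field eliminates quantifiers in no language of definable functions and relations of bounded arity. Network equivalence, in contrast, is decidable for all analytic activations once they can be evaluated.

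\section{Introduction}

Neural networks are used in systems whose failure is costly, and one therefore wants proofs that they meet their specifications. The basic task is the reachability problem: given a network and linear constraints on its inputs and outputs, is some permitted input mapped to a permitted output? For the ReLU activation the problem is NP-complete \cite{Katz,lange}. It is solved by a simple scheme, which treats the non-linearity by a case distinction at each node and leaves everything else to Linear Programming.

We build on the work of Wurm \cite{Wurm}, who examined how the problem depends on the activation function. He showed NP-hardness for a wide class of non-linear activations, and $\exists\R$-hardness for non-linear polynomials, the exponential function, arctan and others. Isac et al.\ \cite{Isac} related the verification of smooth networks to Tarski's exponential function problem. By Macintyre and Wilkie \cite{MW}, the latter is decidable if Schanuel's conjecture holds, and a proof of this conjecture has recently been announced \cite{OpenAI}. All these results concern rational weights and Turing machines. The last question in \cite{Wurm} is what happens for real weights and machines that compute with real numbers, as in the model of Blum, Shub and Smale \cite{BSS}.

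This question asks whether smooth networks have a verification method of the kind that ReLU networks have. The ReLU scheme works for arbitrary real weights, and the number of its arithmetic operations can be bounded in terms of the architecture alone. A plain real machine cannot do the same for the sigmoid, for the trivial reason that it cannot evaluate the sigmoid. So it must be given further operations. It certainly needs the activation. It may also need the inverse of the activation, the tangents to its graph through a given point, or exact bounds for small groups of nodes, in the spirit of multi-neuron relaxations \cite{Prima}. The real question is whether \emph{some} such stock of operations suffices.

We show that none does. Call a real machine a \emph{$k$-machine} if it can also extract roots of polynomials and call countably many oracles with $k$ real arguments. The oracles are subject to a weak regularity condition, which all piecewise analytic functions and all Borel predicates satisfy. Our main result is that for every activation that is analytic and transcendental on some interval, and for every $k$, no $k$-machine decides reachability. The hard networks have one input, one output and $O(k)$ nodes. For piecewise analytic activations this yields a dichotomy: reachability is in $\mathrm{NP}_\R$ if the activation is semialgebraic, and beyond every $k$-machine otherwise. The result does not affect Turing decidability for rational weights. It does imply that, with piecewise analytic oracles, the number of operations is unbounded on the rational instances of a single architecture. We also show that equivalence of analytic networks is decidable by a $1$-machine. Hence over the reals there is no general reduction from reachability to equivalence, which answers the real version of another question in \cite{Wurm}.

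The main tool is a link to Hilbert's 13th problem \cite{Hilbert}, which asks whether the roots of an equation can be obtained from its coefficients by functions of few variables. We prove that they cannot for the equations $\sum_i c_if(a_ix+b_i)=t$, whatever transcendental analytic $f$ is used, even if all smooth functions of few variables are allowed. Our method says nothing about Hilbert's own, algebraic equations. Functions that are not smooth superpositions are known to exist by counting arguments of Hilbert and Vitushkin, see \cite{Vitushkin}. Ostrowski \cite{Ostrowski} showed that $\sum_m x^m/m^y$ is not composed of algebraic functions and unary analytic ones, because it satisfies no algebraic differential equation. This criterion is not available to us, since for $f=\exp$ our roots do satisfy such equations. Stepanova \cite{Stepanova} constructed differentially algebraic functions that are not composed of unary analytic functions and addition. Topological Galois theory \cite{Khovanskii} excludes solutions by single-valued functions and quadratures, but not by arbitrary locally defined functions.

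The closest earlier results concern quantifier elimination. Van den Dries \cite{vdD} showed that it fails when total analytic functions that are not all semialgebraic are added to the real field. Gabrielov \cite{Gabrielov} showed that it fails for exponential expressions even if division is permitted. It can be restored by adding restricted analytic functions of \emph{all} arities, together with division and the logarithm \cite{DvdD,DMM}. We prove that unbounded arity cannot be avoided. For the structure $\R_{an}$ this was known for a different reason, namely that it is not generated by its sets of bounded arity \cite{Randria}. That reason does not apply to the real exponential field, which is generated by one unary function.

Section \ref{prelim} introduces the problems, the machines and superpositions. Section \ref{reach} states the theorem on superpositions and derives the results on reachability, quantifier elimination and roots. Section \ref{nevip} treats network equivalence and the interval property, and Section \ref{concl} lists open questions. The theorem on superpositions is proved in the Appendix. No conjecture is used anywhere.

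\section{Preliminaries and Reachability Problems over the Reals}\label{prelim}

We use the networks and problems of \cite{lange,Wurm}, but allow all numbers to be real.

\begin{definition}
Let $F$ be a set of functions $\R\to\R$, called \emph{activations}. An \emph{$F$-network} $N$ is a layered graph whose first layer holds the input. Every other node applies a function from $F$ to an affine combination, with real weights and a real bias, of the values in the preceding layer. The values in the last layer form the output $N(x)$.
\end{definition}

\begin{definition}
a) An instance of $\NNR(F)$ consists of an $F$-network $N$ and two polyhedra $A,B$, given by non-strict linear inequalities with real coefficients. It is positive if $N(x)\in B$ for some $x\in A$.

b) In an instance of $\VIP(F)$, the \emph{verification of interval property}, the inequalities for $B$ are strict. It is positive if $N(x)\in B$ for all $x\in A$.

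c) An instance of $\NE(F)$, the \emph{network equivalence} problem, is a pair of $F$-networks. It is positive if both compute the same function.

d) The \emph{architecture} of an instance consists of all its data except the values of the real numbers in it.
\end{definition}

As in \cite{Wurm}, the identity $id$ is usually among the activations. An analytic function $f$ on an open interval is \emph{algebraic} if $P(x,f(x))\equiv0$ for some non-zero real polynomial $P$, and \emph{transcendental} otherwise. An activation is \emph{piecewise analytic} if it is analytic outside a finite set. Such an activation is semialgebraic if and only if all its pieces are algebraic \cite[Section 8.1]{BCR}. \emph{Smooth} means $C^\infty$, and submanifolds are embedded.

\subsection{Basics on Real Machines with Oracles}

A Blum-Shub-Smale machine \cite{BSS} stores real numbers in registers, has finitely many real constants, performs the four arithmetic operations exactly and branches on signs. The sequence of instructions executed on an input is its \emph{path}. The class $\mathrm{NP}_\R$ is defined by guessing polynomially many real numbers and checking them in polynomially many steps. Its problems are decidable in exponentially many steps \cite{Renegar}.

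Machines with further operations have been studied, for example, in \cite{Meer}. Some restriction on these operations is necessary, because an arbitrary bijection $\R^2\to\R$ would pack a whole instance into one number.

\begin{definition}
A function $g:\R^k\to\R$ is \emph{admissible} if every non-empty analytic submanifold of $\R^k$ has a non-empty relatively open subset $S$ on which $g$ agrees with an analytic function, except on a set that is meager in $S$. It is \emph{strictly admissible} if the exceptional set can always be taken to be empty. A relation is admissible if its characteristic function is.
\end{definition}

\begin{example}\label{adm}
a) Call $g:\R^k\to\R$ a \emph{piecewise analytic oracle} if $\R^k$ is a countable union of analytic submanifolds on each of which $g$ is analytic. Such a $g$ is strictly admissible. Indeed, by Baire's theorem one of the pieces is somewhere dense in a given submanifold. Being locally closed, it then contains an open subset of that submanifold.

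This covers all piecewise analytic activations and the floor function. It also covers every function definable in an o-minimal structure with analytic cell decomposition, such as the real exponential field $\R_{\exp}$, the structure $\R_{an,\exp}$ \cite{vdDM} or the Pfaffian closure of the real field \cite{LS}. In particular, the optimal value of any optimization problem of fixed shape about sigmoid or GELU networks is a strictly admissible function of its parameters.

b) Every Borel set, and every projection of a Borel set, is admissible. Its intersection with a submanifold has the Baire property \cite[Theorem 21.6]{Kechris}, and is therefore meager or comeager in some non-empty open subset.
\end{example}

\begin{definition}
Let $k\geq1$. A \emph{$k$-machine} is a Blum-Shub-Smale machine together with a sequence $g_1,g_2,\ldots$ of admissible functions $\R^k\to\R$, its \emph{oracles}, and two further instructions:
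\begin{description}
\item[i)] compute the $j$-th real root of a given univariate polynomial, of any degree, whose leading coefficient and discriminant are non-zero;
\item[ii)] compute $g_j(u_1,\ldots,u_k)$ from given $u_1,\ldots,u_k$.
\end{description}
The index $j$ and the degree belong to the discrete control, so they are determined by the path. An undefined operation stops the machine without acceptance. The machine is \emph{strict} if its oracles are strictly admissible.
\end{definition}

A $k$-machine can solve linear, semidefinite and polynomial programs of any size. The bound $k$ only limits how many real numbers enter a single non-algebraic step. The oracles need not be computable in any sense, and there is no time bound.

\subsection{Basics on Superpositions}

\begin{definition}\label{defsup}
Let $U\subseteq\R^m$ be open. A \emph{$k$-superposition} on $U$ is a member of a finite sequence of smooth functions on $U$ in which every member $h$ is
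\begin{description}
\item[i)] a coordinate function, a real constant, or the sum or product of two earlier members,
\item[ii)] a \emph{simple root} of a polynomial $P$ whose coefficients are earlier members, which means that $P(h)\equiv 0$ and that $P'(h)$ has no zero, or
\item[iii)] of the form $g(u)$, where $u$ is a tuple of at most $k$ earlier members and $g$ is smooth on an open set containing $u(U)$.
\end{description}
If all functions $g$ in iii) are analytic, we speak of an \emph{analytic $k$-superposition}.
\end{definition}

Division is a special case of ii). Analytic $k$-superpositions are analytic functions. By the chain rule and implicit differentiation, the partial derivatives of an (analytic) $k$-superposition are again (analytic) $k$-superpositions.

\section{Undecidability Results for Reachability}\label{reach}

All our lower bounds come from one family of networks. Let $f$ be analytic on an open interval $I$, and fix non-zero reals $c_1,\ldots,c_n$. For $v=(a,b,t)\in\R^n\times\R^n\times\R$ put
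\begin{equation}\label{net}
N_v(x)=\sum_{i=1}^n c_if(a_ix+b_i)-tx .
\end{equation}
Let $V\subseteq\R^{2n+1}$ be open and non-empty, and let $\xi:V\to\R$ be an analytic choice of a non-degenerate critical point. That is, for all $v\in V$,
\begin{equation}\label{crit}
a_i\xi(v)+b_i\in I\ \text{ for all } i,\qquad N_v'(\xi(v))=0,\qquad N_v''(\xi(v))\neq0 .
\end{equation}
We denote the critical value and its graph by
\[\mu(v)=N_v(\xi(v)),\qquad H=\{(v,y)\in V\times\R\mid y=\mu(v)\}.\]
The following theorem says that the critical point cannot be found with functions of few variables, even if the critical value is supplied with the input.

\begin{theorem}\label{sup}
Assume that $f'$ is transcendental on $I$ and that $n\geq k+5$. Let $U\subseteq\R^{2n+2}$ be open and connected, and let $H'\subseteq U$ be a non-empty relatively open subset of $H$.

a) No $k$-superposition $X$ on $U$ satisfies $X(v,y)=\xi(v)$ for all $(v,y)\in H'$.

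b) An analytic $k$-superposition on $U$ that vanishes on $H'$ vanishes on all of $U$.
\end{theorem}

\begin{proof}
See Appendix.\hfill$\blacksquare$
\end{proof}

Part b) implies that a machine cannot detect the hypersurface $H$.

\begin{lemma}\label{paths}
Assume that $f'$ is transcendental on $I$ and that $n\geq k+5$. Consider a $k$-machine with inputs $(v,y)$, a number $T\in\N$ and an open set $U_0$ that meets $H$. Then there are an open set $U\subseteq U_0$ that meets $H$ and a set $Z\subseteq U$ such that
\begin{description}
\item[i)] $Z$ is meager in $U$ and $Z\cap H$ is meager in $H$, and
\item[ii)] all inputs in $U\setminus Z$ follow the same path during the first $T$ steps.
\end{description}
If the machine is strict, one can take $Z=\emptyset$.
\end{lemma}

\begin{proof}
We use induction on $T$. We show in addition that $U$ is connected and that, on $U\setminus Z$, the content of each register is given by an analytic $k$-superposition on $U$. To \emph{shrink} $U$ means to replace it by a connected open subset that still meets $H$, and to intersect $Z$ with this subset. Shrinking preserves all these properties. The case $T=0$ is clear, and so are additions, subtractions and multiplications.

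Every analytic $k$-superposition has constant sign after shrinking. Either it is non-zero at some point of $U\cap H$, or it vanishes on $U$ by Theorem \ref{sup} b). This settles tests and divisions. For a root instruction we apply the observation to the leading coefficient and the discriminant. If both are non-zero on $U$, then the number of real roots is constant on $U$. The $j$-th one, if it exists, is a simple root in the sense of Definition \ref{defsup}.

It remains to treat an oracle call $g(u)$, where $u$ is a $k$-tuple of analytic $k$-superpositions. Choose a point of $U\cap H$ at which the restriction of $u$ to $H$ has its maximal rank $\rho$. By the rank theorem we can shrink $U$ and reorder $u=(u',u'')$ so that the following holds. The map $u':U\to\R^\rho$ and its restriction to $U\cap H$ are submersions, and $u''=\eta(u')$ on $U\cap H$ for an analytic map $\eta$ defined on $u'(U)$. (If $\rho=0$, then $\eta$ is a constant.) The components of $u''-\eta(u')$ are analytic $k$-superpositions. By Theorem \ref{sup} b), we have $u''=\eta(u')$ on all of $U$.

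The graph of $\eta$ over the open set $u'(U\cap H)$ is an analytic submanifold of $\R^k$. As $g$ is admissible, there are a non-empty open set $W\subseteq u'(U\cap H)$, a meager set $W_0\subseteq W$ and an analytic function $\tilde g$ on $W$ such that
\[g(s,\eta(s))=\tilde g(s)\quad\text{for all } s\in W\setminus W_0 .\]
Shrink $U$ so that $u'(U)\subseteq W$, and add the preimage of $W_0$ under $u'$ to $Z$. Submersions are continuous and open, so preimages of meager sets are meager and i) is preserved. On $U\setminus Z$ the call returns the analytic $k$-superposition $\tilde g(u')$. For a strict machine, $W_0$ is empty.\hfill$\blacksquare$
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $f:\R\to\R$ be analytic and transcendental on some open interval $I$, and let $k\geq1$. Then no $k$-machine accepts exactly the positive instances of $\NNR(id,f)$.

This holds already for a single architecture with one input restricted to $[0,1]$, one output and one output inequality. If $f'$ is transcendental on $I$, the network has one hidden layer, consisting of $k+5$ $f$-nodes and one $id$-node. Otherwise it has two such layers.
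\end{theorem}

\begin{proof}
First let $f'$ be transcendental. After making $I$ smaller, there is a sign $c\in\{1,-1\}$ with $cf''<0$ on $I$. Take $n=k+5$ and $c_1=\ldots=c_n=c$ in \eqref{net}. Let $V$ be the set of all $v=(a,b,t)$ with
\[a_i>0\ \text{ and }\ b_i,\,a_i+b_i\in I\ \text{ for all } i,\qquad N_v'(1)<0<N_v'(0).\]
The first conditions give $N_v''<0$ on $[0,1]$, so the last one can be met by the choice of $t$. Hence $V$ is open and non-empty. For $v\in V$, the maximum of $N_v$ on $[0,1]$ is attained at a unique point $\xi(v)\in(0,1)$. It satisfies \eqref{crit} and is analytic in $v$ by the implicit function theorem. We identify $(v,y)\in V\times\R$ with the instance
\begin{equation}\label{inst}
\exists x\in[0,1]:\ N_v(x)\geq y .
\end{equation}
It is positive if and only if $y\leq\mu(v)$. So all instances in $H$ are positive. Every open set that meets $H$ contains a non-empty open set of negative instances, and also one of positive instances.

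Consider a $k$-machine that accepts no negative instance, and let $H_T$ be the set of instances in $H$ that it accepts within $T$ steps. Let $U$ and $Z$ be as in Lemma \ref{paths}. Since $Z$ is meager, $U\setminus Z$ contains a negative instance. Thus the common path does not accept within $T$ steps, and $H_T\cap U\subseteq Z\cap H$ is meager in $H$. As $U_0$ was arbitrary, the sets $U\cap H$ obtained in this way cover a dense open subset of $H$, and countably many of them suffice to cover it. So $H_T$ is meager in $H$, and so is $\bigcup_TH_T$. By Baire's theorem, the machine fails to accept some positive instance.

Now let $f'$ be algebraic. It is not constant, since $f$ is transcendental. Choose rationals $\varepsilon\neq0$ and $\beta$ and a subinterval of $I$ that is mapped into $I$ by $\varepsilon f+\beta$. On this subinterval consider $\hat f=f\circ(\varepsilon f+\beta)$, with derivative
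\[\hat f'=\varepsilon f'\cdot\big(f'\circ(\varepsilon f+\beta)\big).\]
If $\hat f'$ were algebraic, then so would be $f'\circ(\varepsilon f+\beta)$. Composing with a local inverse of $f'$ would show that $f$ is algebraic. So $\hat f'$ is transcendental, and the first case applies to $\hat f$. An $\hat f$-node is simulated by two $f$-nodes in series.\hfill$\blacksquare$
\end{proof}

The derivatives of the sigmoid $\sigma(x)=1/(1+e^{-x})$, of tanh, softplus, SiLU, GELU, the exponential function, the Gaussian and the left piece of ELU all extend to meromorphic functions on $\mathbb C$ that are not rational. They are therefore transcendental, and one hidden layer suffices for these activations. An example for the second case is arctan.

\begin{corollary}\label{dich}
Let $F$ be a finite set of piecewise analytic activations with $id\in F$. If all members of $F$ are semialgebraic, then $\NNR(F)$ is in $\mathrm{NP}_\R$. Otherwise there is no $k$ for which it is decidable, or even semi-decidable, by a $k$-machine.
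\end{corollary}

\begin{proof}
In the first case we guess the values of all nodes. We check them against the specifications and against fixed quantifier-free descriptions of the graphs of the activations. In the second case some piece of some activation is transcendental, and Theorem \ref{main} applies.\hfill$\blacksquare$
\end{proof}

It does not help to have a verifier for smaller problems. A \emph{$k$-template} is an instance of arbitrary size in which every number is either rational or one of $k$ variables. It determines the set of those values in $\R^k$ that make it positive.

\begin{corollary}
Let $f$ be piecewise analytic and not semialgebraic. Then the instances \eqref{inst} with $n=k+5$ cannot be decided even with oracles for all $k$-templates of $\NNR(id,f)$.
\end{corollary}

\begin{proof}
There are countably many $k$-templates. Each determines a projection of a Borel set, which is admissible by Example \ref{adm} b).\hfill$\blacksquare$
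\end{proof}

The instances on which the machines fail lie on a hypersurface, and we do not claim that any of them is rational. Nevertheless they have an effect on the rational problem studied in \cite{Wurm}. For semialgebraic activations, Corollary \ref{dich} bounds the number of operations by a function of the architecture. For all other piecewise analytic activations no such bound exists.

\begin{corollary}\label{rat}
Let $f$ be as in Theorem \ref{main}. If a strict $k$-machine decides all rational instances of the architecture given there, then its number of steps on these instances is unbounded.
\end{corollary}

\begin{proof}
Suppose that $T$ steps always suffice. By Lemma \ref{paths}, all inputs in some open set meeting $H$ follow the same path for $T$ steps. This set contains both positive and negative rational instances, and they receive the same answer.\hfill$\blacksquare$
\end{proof}

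\begin{remark}\label{sharp}
a) The number of nodes is optimal up to a constant factor. The instances \eqref{inst} have $2n+2$ parameters. So the least $k$ for which a $k$-machine decides them lies between $n-4$ and $2n+2$.

b) Admissibility cannot be replaced by continuity. For continuous $f$, the maximum of $N_v$ on $[0,1]$ is continuous in $v$. By Kolmogorov's theorem \cite{Kolmogorov}, on each cube it is a superposition of addition and continuous functions of one variable. Countably many continuous unary oracles thus decide \eqref{inst} for all $n$.
\end{remark}

We close the section with two consequences outside of verification. The first shows that, among the structures of Example \ref{adm} a), Tarski's theorem has no proper extension of bounded arity. Definable means definable with parameters.

\begin{theorem}\label{qe}
a) Let $\mathcal R$ be an expansion of the ordered real field by admissible functions and relations of bounded arity. If $\mathcal R$ defines a transcendental analytic function on some interval, then it does not admit quantifier elimination.

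b) Let $\mathcal R$ be an o-minimal expansion of the real field with analytic cell decomposition. Then the following are equivalent:
\begin{description}
\item[i)] there is a family of definable functions and relations of bounded arity from which every definable set can be defined without quantifiers;
\item[ii)] every definable set is semialgebraic.
\end{description}
In particular, i) fails for $\R_{\exp}$.
\end{theorem}

\begin{proof}
a) Let $k\geq 1$ bound the arities, and extend the given function by $0$ to an activation $f$. The positive instances of the architecture in Theorem \ref{main} form a definable set. A quantifier-free formula for this set could be evaluated by a $k$-machine.

b) Tarski's theorem shows that ii) implies i). Suppose that ii) fails, and let $m$ be minimal such that some definable subset of $\R^{m+1}$ is not semialgebraic. By cell decomposition and minimality, there is a definable analytic function $g$ on an open semialgebraic cell of $\R^m$ that is not semialgebraic. Then $g$ is not algebraic \cite[Section 8.1]{BCR}. An analytic function on a box that is algebraic in each variable separately is algebraic \cite[Chapter IX]{BM}. So the restriction of $g$ to some segment is transcendental. All definable functions and relations are admissible by Example \ref{adm} a), and the argument for a) shows that i) fails.\hfill$\blacksquare$
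\end{proof}

The second consequence is the announced counterpart of Hilbert's problem.

\begin{theorem}\label{hilbert}
Let $f$ be analytic and transcendental on an open interval $I$, and let $n\geq k+5$. Let $x=x(a,b,c,t)$ be an analytic function on a non-empty open subset of $\R^{3n+1}$ whose values are simple solutions of
\[\sum_{i=1}^nc_if(a_ix+b_i)=t,\qquad a_ix+b_i\in I .\]
Then $x$ is not a $k$-superposition.
\end{theorem}

\begin{proof}
Choose a point of the domain at which all $a_i$ and $c_i$ are non-zero, and let $\kappa_i$ be the value of $c_i/a_i$ there. Substitute $c_i=\kappa_ia_i$. The equation then says that $x$ is a non-degenerate critical point of $\sum_i\kappa_i\tilde f(a_ix+b_i)-tx$, where $\tilde f'=f$. A $k$-superposition for $x$ would contradict Theorem \ref{sup} a) for $\tilde f$.\hfill$\blacksquare$
\end{proof}

For example, take $f=\exp$ and $k=2$. A simple positive root $X$ of
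\[c_1X^{a_1}+\ldots+c_7X^{a_7}=t\]
cannot be obtained from the coefficients and exponents, on any open set, by smooth functions of two variables and simple roots of polynomials.

\section{Network Equivalence and Verification of Interval Property}\label{nevip}

In \cite{Wurm}, equivalence, the interval property and the complement of reachability are reduced to each other when a step function is among the activations. It is asked there whether such reductions exist without assumptions on the activations. Over the reals they do not.

\begin{theorem}
Let $F$ be a finite set of activations that are analytic on $\R$.

a) $\NE(F)$ is decidable by a $1$-machine whose oracles are the members of $F$.

b) Suppose that $F$ contains $id$ and a transcendental function. Then no $k$-machine decides $\VIP(F)$. Moreover, no $k$-machine decides $\NNR(F)$ or $\VIP(F)$ with the help of arbitrarily large queries to $\NE(F)$.
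\end{theorem}

\begin{proof}
a) Fix an architecture $\mathcal A$ with $m$ inputs and $p$ weights and biases. The squared Euclidean distance between the outputs of the two networks is an analytic function $\Phi(w,x)$ on $\R^p\times\R^m$. Let $x_1,x_2,\ldots$ be a computable enumeration of $\Q^m$. The networks with parameters $w$ are equivalent if and only if $\Phi(w,x_j)=0$ for all $j$.

For $\rho\in\N$, the ring of germs of analytic functions around the cube $[-\rho,\rho]^p$ is Noetherian \cite{Frisch}. So there is a number $J(\mathcal A,\rho)$ such that the functions $\Phi(\cdot,x_j)$ with $j\leq J(\mathcal A,\rho)$ generate an ideal containing all the others. The countable table $J$ can be stored in the digits of one machine constant. On input $(\mathcal A,w)$, the machine finds a cube containing $w$, reads off $J(\mathcal A,\rho)$ and compares the two networks at that many points.

b) The instance \eqref{inst} is negative if and only if $N_v(x)<y$ for all $x\in[0,1]$, which is an instance of $\VIP(F)$. So the first claim follows from Theorem \ref{main}. By a), a $k$-machine with queries to $\NE(F)$ can be simulated by a $k$-machine without them.\hfill$\blacksquare$
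\end{proof}

The first claim in b) uses only the instances \eqref{inst}. So Corollary \ref{dich} also holds for the complement of $\VIP(F)$.

\section{Conclusion and Further Questions}\label{concl}

Among piecewise analytic activations, exactly the semialgebraic ones allow reachability to be decided over the reals. For the others, no admissible operations of bounded arity suffice, although the hard instances only ask for the maximum of a concave function on an interval. The same obstruction rules out quantifier elimination in bounded arity and solution formulas in few variables. Several questions remain:

\begin{description}
\item[1.)] Is $\NNR(id,f)$ complete for $\mathrm{NP}_\R$ whenever $f$ is semialgebraic and not piecewise linear?
\item[2.)] What is the exact arity in Remark \ref{sharp} a), and how does it depend on $f$?
\item[3.)] Theorem \ref{sup} a) holds for smooth functions, but part b) uses analyticity to exclude vanishing of infinite order. Does Theorem \ref{main} extend to all smooth oracles, and Theorem \ref{qe} b) to all o-minimal expansions of the real field?
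\item[4.)] For a fixed finite set of oracles, how fast must the number of steps in Corollary \ref{rat} grow with the bit-size of the weights?
\end{description}

\newpage
\section{Appendix}

\subsection{Proof of Theorem \ref{sup} a)}

We look at the first operation after which $\xi$ is available, and differentiate formally with respect to one of its values. This idea goes back to Liouville, see \cite{Ritt}. The operation has only $k$ arguments, so the weights and biases of four nodes can still be varied freely while these arguments stay fixed. From this we obtain two incompatible bounds for the dimension of a space of derivatives. The count is modelled on Siegel's method for proving algebraic dependence \cite{Siegel}.

Write $z_i=a_i\xi+b_i$ and $\psi_i=f'(z_i)$, regarded as functions of $v$. The index $\nu$ runs over the coordinates $a_i,b_i,t$ of $v$. We write $D_\nu$ for the partial derivatives of functions of $v$, and $\partial_\nu,\partial_y$ for those of functions of $(v,y)$. Since $\xi$ is a critical point,
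\begin{equation}\label{dmu}
D_t\mu=-\xi,\qquad D_{b_i}\mu=c_i\psi_i,\qquad D_{a_i}\mu=\xi c_i\psi_i .
\end{equation}
Differentiating the equation $\sum_lc_la_l\psi_l=t$ gives
\begin{equation}\label{dxi}
D_t\xi=\frac1{N_v''(\xi)}\neq0,\qquad (D_{a_i}-\xi D_{b_i})\,\xi=-c_i\psi_i\,D_t\xi .
\end{equation}
In particular, $(\xi,a,z)$ is a system of local coordinates on $V$.

Assume for a contradiction that a $k$-superposition $X$ equals $\xi$ on $H'$, and fix a point $p=(v^0,\mu(v^0))\in H'$.

\subsubsection*{A tower of fields.}
Let $g_1(u^1),\ldots,g_\ell(u^\ell)$ be the steps of type iii) in the construction of $X$, in their order. Let $R_0$ be the smallest ring of smooth germs at $p$ that contains the coordinates and the constants and is closed under taking simple roots. Let $R_j$ be the smallest such ring that contains $R_{j-1}$ and the germs $g_j^{(\alpha)}(u^j)$, for all partial derivatives $g_j^{(\alpha)}$ of $g_j$ of order $\geq 0$. The entries of $u^j$ lie in $R_{j-1}$, and $X\in R_\ell$. By the chain rule and implicit differentiation, each $R_j$ is closed under all $\partial_\nu$ and $\partial_y$.

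Let $M$ be an algebraic closure of the fraction field of $\R[[v-v^0]]$. The $D_\nu$ extend uniquely to derivations of $M$. We identify analytic functions of $v$ with their Taylor series at $v^0$. For a smooth germ $h$ at $p$, let $\bar h\in M$ be the Taylor series of $h(v,\mu(v))$. The map $h\mapsto\bar h$ is a ring homomorphism, and
\begin{equation}\label{chain}
D_\nu\bar h=\overline{\partial_\nu h}+(D_\nu\mu)\,\overline{\partial_yh}.
\end{equation}

Let $K_j$ be the smallest algebraically closed subfield of $M$ containing $\bar h$ for all $h\in R_j$. Let $G_j$ be the set of all $\overline{g_j^{(\alpha)}(u^j)}$. If $h$ is a simple root of $P$, then $\bar h$ is a root of $\bar P$, and $\bar P\neq0$ because $P'(h)$ does not vanish at $p$. Therefore $K_0$ is algebraic over $\R(v,\mu)$, and $K_j$ is algebraic over $K_{j-1}(G_j)$. We have $\xi=\bar X\in K_\ell$.

For every $e\in K_j$ there are elements $e_\nu,e_y\in K_j$ with
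\begin{equation}\label{star}
D_\nu e=e_\nu+(D_\nu\mu)\,e_y\qquad\text{for all }\nu .
\end{equation}
Indeed, \eqref{star} says that the gradient of $e$ lies in a certain $K_j$-subspace of $M^{2n+1}$. This holds for the generators of $K_j$ by \eqref{chain}. It is preserved by the field operations, and it passes to algebraic elements by differentiating their minimal polynomials.

\begin{lemma}\label{closed}
a) If $\xi\in K_j$, then $K_j$ contains $\psi_1,\ldots,\psi_n$ and is closed under all $D_\nu$.

b) $\xi\notin K_0$.
\end{lemma}

\begin{proof}
a) Let $e\in K_j$. By \eqref{dmu} and \eqref{star}, the elements
\[D_te=e_t-\xi e_y\qquad\text{and}\qquad(D_{a_i}-\xi D_{b_i})e=e_{a_i}-\xi e_{b_i}\]
lie in $K_j$. Taking $e=\xi$ and using \eqref{dxi}, we get $\psi_i\in K_j$. Hence all $D_\nu\mu$ lie in $K_j$ by \eqref{dmu}, and \eqref{star} gives the closure.

b) Otherwise $K_0$ contains the $3n+1$ elements $\xi,a_i,z_i,\psi_i$. They are algebraically independent over $\R$, because $(\xi,a,z)$ are coordinates and each $\psi_i$ is a transcendental function of $z_i$ alone. But the transcendence degree of $K_0$ is at most $2n+2<3n+1$.\hfill$\blacksquare$
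\end{proof}

So there is a $j\geq1$ with $\xi\in K_j\setminus K_{j-1}$. From now on put $K=K_{j-1}$ and $L=K_j$, and let $u$ be the tuple $\overline{u^j}$ of at most $k$ elements of $K$. Define
\[\mathcal T=\Big\{D=\sum_\nu\lambda_\nu D_\nu\ \Big|\ \lambda_\nu\in L,\ Du=0\Big\}.\]
By Lemma \ref{closed}, this is an $L$-vector space of derivations of $L$. By the chain rule, its members vanish on $G_j$.

\subsubsection*{A formal derivation.}
Choose a transcendence basis $\Gamma\subseteq G_j$ of $L$ over $K$. For $\gamma\in\Gamma$, the partial derivative $\partial/\partial\gamma$ of the rational function field $K(\Gamma)$ extends uniquely to $L$. If all these derivations vanished on $\xi$, they would vanish on the coefficients of its minimal polynomial over $K(\Gamma)$. Then $\xi$ would be algebraic over $K$ and hence lie in $K$. So we can fix $\gamma\in\Gamma$ such that $\delta=\partial/\partial\gamma$ satisfies
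\[\delta\xi\neq0 .\]
Let $K'$ be the algebraic closure of $K(\Gamma\setminus\{\gamma\})$ in $L$. Then $\delta$ vanishes on $K'$, and $L$ is algebraic over $K'(\gamma)$.

\begin{lemma}\label{frame}
There are derivations $E_1,\ldots,E_r$ of $L$ that vanish on $\Gamma$ and have the following properties:

a) $E_1,\ldots,E_r,\delta$ commute and are linearly independent over $L$.

b) $\mathcal T$ is a subspace of codimension at most $1$ in $\mathcal E=LE_1+\ldots+LE_r$.
\end{lemma}

\begin{proof}
For $e\in K$, the coefficients $e_\nu,e_y\in K$ in \eqref{star} are unique. Indeed, $e_y$ is determined by $D_te=e_t-\xi e_y$ because $\xi\notin K$, and $e_y$ determines the other coefficients. By uniqueness, the maps $e\mapsto e_\nu$ and $e\mapsto e_y$ are derivations of $K$. We denote them by $\partial_\nu$ and $\partial_y$. By \eqref{chain}, they act on the generators $\bar h$, $h\in R_{j-1}$, as the partial derivatives act on $h$. So their commutators vanish on the generators, and hence on $K$. Their values on the entries of $(v,\mu)$ form the identity matrix.

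The $K$-linear combinations of the $\partial_\nu$ and $\partial_y$ that vanish on $u$ form a vector space closed under commutators. Let $E_1,\ldots,E_r$ be a basis whose coefficient matrix is in reduced row echelon form. The commutator of two basis elements lies in this space and has coefficient $0$ in all pivot positions, so it is zero. Extend each $E_l$ to $L$ by letting it vanish on $\Gamma$.

a) All commutators among $E_1,\ldots,E_r,\delta$ vanish on $K$ and on $\Gamma$, and therefore on $L$. Linear independence is seen by evaluating on $v$, $\mu$ and $\gamma$.

b) Let $D=\sum_\nu\lambda_\nu D_\nu\in\mathcal T$. By \eqref{star}, its restriction to $K$ is
\begin{equation}\label{tangent}
\sum_\nu\lambda_\nu\partial_\nu+\lambda_y\partial_y,\qquad\text{where}\quad\lambda_y=\sum_\nu\lambda_\nu D_\nu\mu\in L .
\end{equation}
Since $Du=0$, the coefficient vector solves over $L$ the linear system whose solution space over $K$ has the basis $E_1,\ldots,E_r$. Thus $D$ agrees on $K$ with some $E\in\mathcal E$. Both vanish on $\Gamma$, so $D=E$ on $L$.

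Conversely, every $E\in\mathcal E$ has the form $\sum_\nu\lambda_\nu\partial_\nu+\lambda_y\partial_y$ on $K$, with coefficients in $L$. Suppose that they satisfy the single linear equation in \eqref{tangent}. Then $D=\sum_\nu\lambda_\nu D_\nu$ agrees with $E$ on $K$. So $Du=0$, that is, $D\in\mathcal T$, and again $D=E$ on $L$.\hfill$\blacksquare$
\end{proof}

\subsubsection*{Four free nodes.}
Consider derivations $D=\sum_\nu\lambda_\nu D_\nu$ with $\lambda_\nu\in L$ and $D\xi=0$. As $D_t\xi\neq0$, there is exactly one for each choice of the $2n$ values $Da_i,Db_i\in L$. The further conditions
\[Du=0,\qquad D(\delta\xi)=0\]
are at most $k+1$ homogeneous linear equations over $L$ in these values. So all but at most $k+1$ of the values can still be prescribed freely. Since $n\geq k+5$, there are four indices $i$ for which both $Da_i$ and $Db_i$ are among the free values. We may assume that these indices are $1,2,3,4$.

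Write $[i=l]$ for $1$ if $i=l$ and for $0$ otherwise. We obtain $A_i,B_i\in\mathcal T$ that vanish on $\xi$ and $\delta\xi$ and satisfy, for $i,l\leq4$,
\[A_ia_l=[i=l],\quad A_ib_l=-\xi\,[i=l],\qquad B_ia_l=0,\quad B_ib_l=[i=l].\]
Since $a_l,b_l\in K$, we have $\delta z_l=a_l\,\delta\xi$. It follows that, for $i,l\leq4$,
\begin{equation}\label{AB}
A_iz_l=0,\qquad A_i(\delta z_l)=[i=l]\,\delta\xi,\qquad B_iz_l=[i=l].
\end{equation}

Put $C_i=A_i\delta-\delta A_i$. If $A_i=\sum_l\rho_lE_l$, then $C_i=-\sum_l\delta(\rho_l)E_l\in\mathcal E$. Together with \eqref{AB} this gives
\begin{equation}\label{C}
C_i\gamma=0,\qquad C_iz_l=[i=l]\,\delta\xi\qquad(i,l\leq4).
\end{equation}
Let $\mathcal T_0$ be the space of all $D\in\mathcal T$ with $Dz_1=\ldots=Dz_4=0$. It contains $A_1,\ldots,A_4$, and by Lemma \ref{frame} it has codimension at most $6$ in $\mathcal E\oplus L\delta$. Its members vanish on $z_1,\ldots,z_4$ and $\gamma$. By \eqref{C} and $\delta\gamma=1$, the derivations $\delta,C_1,\ldots,C_4$ are therefore linearly independent modulo $\mathcal T_0$. So there is a $Y$, possibly zero, such that
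\begin{equation}\label{span}
\mathcal E\oplus L\delta=\mathcal T_0+L\delta+LC_1+\ldots+LC_4+LY .
\end{equation}

\subsubsection*{Counting derivatives.}
Let $\mathcal D$ be the ring of differential operators in the commuting derivations $E_1,\ldots,E_r,\delta$ with coefficients in $L$, and let $\mathcal D_s$ consist of the operators of order at most $s$. For $d\geq1$ consider the vector of monomials
\[m=\Big(\prod_{i=1}^4z_i^{p_i}\psi_i^{q_i}\Big)_{0\leq p_i,q_i<d}\in L^{d^8}.\]
Operators act on it componentwise. Let $W_s=\mathcal D_sm$, an $L$-subspace of $L^{d^8}$.

\begin{lemma}\label{lower}
$\dim W_{4d^2}=d^8$.
\end{lemma}

\begin{proof}
Since $f'$ is transcendental, the $d^2$ analytic functions $z^pf'(z)^q$ with $0\leq p,q<d$ are linearly independent over $\R$. So their Wronskian does not vanish identically on $I$. As $z_i$ is a local coordinate, substituting $z_i$ for $z$ gives a non-zero element of $M$.

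By \eqref{AB} and the chain rule, $B_i$ acts on analytic functions of $z_1,\ldots,z_4$ as the partial derivative with respect to $z_i$. Hence the vectors $B_1^{\alpha_1}\cdots B_4^{\alpha_4}m$ with $0\leq\alpha_i<d^2$ are the rows of the Kronecker product of four invertible Wronskian matrices. They lie in $W_{4d^2}$ because $B_i\in\mathcal E$.\hfill$\blacksquare$
\end{proof}

\begin{lemma}\label{upper}
There is a constant $\kappa$, independent of $d$ and $s$, such that
\[\dim W_s\leq(2\kappa d)^5(s+1).\]
\end{lemma}

\begin{proof}
The graded ring $\mathcal S=\bigoplus_s\mathcal D_s/\mathcal D_{s-1}$ is a commutative polynomial ring over $L$. Its space of linear forms is $\mathcal E\oplus L\delta$. Let $\mathcal I_s\subseteq\mathcal S_s$ be the image of $\{P\in\mathcal D_s\mid Pm=0\}$. The operators that annihilate $m$ form a left ideal, so $\mathcal I=\bigoplus_s\mathcal I_s$ is an ideal of $\mathcal S$. Moreover,
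\begin{equation}\label{gr}
W_s/W_{s-1}\cong\mathcal S_s/\mathcal I_s .
\end{equation}
We exhibit three kinds of elements of $\mathcal I$.

First, $\mathcal T_0\subseteq\mathcal I$. Indeed, $D\in\mathcal T_0$ satisfies $D\psi_i=f''(z_i)\,Dz_i=0$ for $i\leq4$, so $Dm=0$.

Second, $\delta^{\kappa d}\in\mathcal I$ for a suitable $\kappa$. The eight elements $z_i,\psi_i$ with $i\leq4$ lie in a finite extension of $K'(\gamma)$, which is a function field in one variable over the algebraically closed field $K'$. Let $\Pi$ be the sum of their pole divisors, and put $\kappa=\deg\Pi+1$. The pole divisor of every entry of $m$ is bounded by $d\,\Pi$. So the entries span a $K'$-vector space of dimension at most $d\deg\Pi+1\leq\kappa d$. We can thus write $m=\sum_{l=1}^{\kappa d}e_lm_l$ with $e_l\in L$ and vectors $m_l$ over $K'$. Since $\delta m_l=0$, all vectors $\delta^sm$ lie in the $L$-span of the $m_l$. Hence $m,\delta m,\ldots,\delta^{\kappa d}m$ are linearly dependent over $L$. So $m$ is annihilated by a monic operator in $\delta$ of order at most $\kappa d$, and the claim follows.

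Third, $C_i^{2\kappa d-1}\in\mathcal I$ for $i\leq4$. The map $P\mapsto A_iP-PA_i$ is a derivation of the ring $\mathcal D$ that preserves each $\mathcal D_s$. It induces a derivation $\theta$ of $\mathcal S$ with $\theta(\delta)=C_i$. Because $A_im=0$, the map sends annihilators of $m$ to annihilators of $m$. So $\theta(\mathcal I)\subseteq\mathcal I$. We now use a standard computation for differential ideals, see \cite{Kaplansky}. With $q=\kappa d$, we claim that
\[\delta^{\,q-l}\,C_i^{\,2l-1}\in\mathcal I\qquad\text{for }1\leq l\leq q .\]
The case $l=1$ follows by applying $\theta$ to $\delta^q$. If the claim holds for some $l<q$, then applying $\theta$ and multiplying by $C_i$ gives
\[(q-l)\,\delta^{\,q-l-1}C_i^{\,2l+1}+(2l-1)\,\theta(C_i)\,\delta^{\,q-l}C_i^{\,2l-1}\in\mathcal I .\]
The second summand lies in $\mathcal I$, so the claim holds for $l+1$. For $l=q$ we get $C_i^{2q-1}\in\mathcal I$.

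By \eqref{span} and these three facts, $\mathcal S/\mathcal I$ is spanned over $L$ by the monomials
\[\delta^{\alpha_0}C_1^{\alpha_1}\cdots C_4^{\alpha_4}Y^{\beta}\qquad\text{with }\alpha_0,\ldots,\alpha_4<2\kappa d .\]
At most $(2\kappa d)^5(s+1)$ of them have degree at most $s$. The lemma follows from \eqref{gr}.\hfill$\blacksquare$
\end{proof}

Lemmas \ref{lower} and \ref{upper} give $d^8\leq(2\kappa d)^5(4d^2+1)$ for all $d\geq 1$. This is false for large $d$, which proves Theorem \ref{sup} a).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{sup} b)}

Let $G$ be an analytic $k$-superposition on $U$ that vanishes on $H'$, but not on all of $U$. If all derivatives $\partial_y^sG$ vanished on $H'$, then $G$ would vanish on an open subset of $U$, and hence on $U$. So there is an $s\geq0$ such that $G_1=\partial_y^sG$ vanishes on $H'$, while $\partial_yG_1$ is non-zero at some point $p\in H'$.

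Differentiate the identity $G_1(v,\mu(v))=0$ with respect to $t$. By \eqref{dmu} we obtain $\partial_tG_1=\xi\,\partial_yG_1$ on $H'$. In a ball around $p$, the quotient $\partial_tG_1/\partial_yG_1$ is therefore a $k$-superposition that equals $\xi$ on $H'$. This contradicts part a).\hfill$\blacksquare$

\end{document}
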